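\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}

\title{How few Neurons suffice?\\ The Exact Order of the Width for Shallow Analytic Networks\\ trained with Gradient Descent}
\author{Claude}
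\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many neurons a two-layer network with tanh, logistic or softplus activation needs to learn an analytic regression function on the sphere $\Sp^{d-1}$, $d\ge5$, from $n$ noisy samples. The answer is $(\log n)^{d-1}$. At this width, early stopped gradient descent on both layers, with random hidden and small output weights at initialization, attains the minimax rate $(\log n)^{d-1}/n$ under every input distribution. Below a constant multiple of this width, no network with polynomially bounded weights does, however it is trained. The analytic classes include the source classes of the neural tangent kernel for these activations, for which earlier guarantees need a width polynomial in $n$. The proof does not compare the network with a kernel method. It combines a logarithmic bound on the length of the trajectory with a sampling inequality for random neurons that survives adversarial perturbations of the weights.
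\end{abstract}

{\bf Keywords:} Network Width $\bullet$ Gradient Descent $\bullet$ Minimax Rates $\bullet$ Analytic Activations

\section{Introduction}

Approximation theory shows that small neural networks can represent smooth functions very accurately. The theory of training usually needs much larger networks to show that gradient descent (GD) finds a good approximation. It is natural to ask whether the additional neurons are needed by the algorithm or only by its analysis.

Most training guarantees rest on the neural tangent kernel (NTK) \cite{JGH}: a wide network follows a kernel method and inherits its rates. Under a source condition with exponent $r$ and an effective dimension of order $\lambda^{-b}$, Nitanda and Suzuki \cite{NS} obtained the excess risk $n^{-2r/(2r+b)}$ for stochastic gradient descent (SGD) on very wide networks. Nguyen and M\"ucke \cite{NM} asked how many neurons this rate requires. For smooth activations and $2r+b>1$, they proved that GD attains it at width $n^{\max\{2r,3-4r\}/(2r+b)}$, up to logarithms. For $r\ge 1/2$ this is about the reciprocal of the excess risk. Polynomial widths also appear in the corresponding results for random features \cite{RR,NM2} and for deep networks \cite{ZWW}.

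The usual activations covered by \cite{NM}, such as tanh, the logistic function and softplus, are analytic. For them the source classes consist of analytic functions, the optimal rate is nearly $1/n$, and \cite{NM} needs nearly $n$ neurons to approach it. On the other hand, analytic functions can be approximated by exponentially smaller networks \cite{Mh}. On the sphere, building on \cite{MNW}, Li, Mao and Xu \cite{LMX} obtain the error $\exp(-cM^{1/(d-1)})$ with $M$ fixed, quasi-uniformly placed neurons. Their bound on the output weights is exponential in $M^{1/(d-1)}$. Ming and Yu \cite{MY} prove rates of this type for random Fourier features, with $M/\log M$ in place of $M$. These results keep the hidden layer fixed and do not concern GD.

Polylogarithmic width is known to suffice for GD in classification with a margin \cite{JT,CCZG}, where a linearization error of constant size is harmless. In regression the usual bound on this error, of order $M^{-1/2}$, has to be compared with an accuracy near $n^{-1/2}$. To our knowledge, no earlier result gives minimax rates for GD over an infinite-dimensional regression class at a width below every power of $n$.

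{\bf Our contribution.}
We close this exponential gap.
\begin{itemize}
\item With $C(\log n)^{d-1}$ neurons, GD with a constant step size attains the excess risk $(\log n)^{d-1}/n$ for analytic targets on $\Sp^{d-1}$, $d\ge5$ (Theorem~\ref{thm:main}). No logarithmic factor is lost in the width or in the rate.
\item Both quantities are optimal. With $c(\log n)^{d-1}$ neurons and polynomially bounded weights, the worst-case excess risk is at least $n^{-1/2}$ (Theorem~\ref{thm:lower}).
\item On the population risk, GD attains the optimal approximation order $\exp(-cM^{1/(d-1)})$ from standard Gaussian hidden weights (Corollary~\ref{cor:pop}).
\item The upper bounds above use small initial output weights. With the symmetric initialization of \cite{NM} and $r\ge1/2$, a polylogarithmic width still suffices, with a larger exponent. A variant covers every analytic activation and all inputs in a ball (Theorem~\ref{thm:sym}).
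\end{itemize}
The dimension $d$ is fixed throughout, and we do not track how constants depend on it.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline References & Width $M$ & Excess risk & Method\\
\hline\hline \cite{NS}, as reported in \cite{NM} & $\exp(n)$ & $n^{-2r/(2r+b)}$ & SGD\\
\hline \cite{NM} & $n^{\max\{2r,3-4r\}/(2r+b)}$ & $n^{-2r/(2r+b)}$ & GD\\
\hline \cite{ZWW} & $n^{(2r+4)/(2r+b)}$ & $n^{-2r/(2r+b)}$ & GD, deep\\
\hline\hline Theorem~\ref{thm:main} & $(\log n)^{d-1}$ & $(\log n)^{d-1}/n$ & GD\\
\hline
\end{tabular}
\caption{Sufficient widths. The first three rows omit logarithms and also allow non-analytic activations. The initializations differ between the rows.}
\end{table}

{\bf Organization.}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results and explains the argument. The appendices contain the proofs.

{\bf Notation.}
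We write $\Sp=\Sp^{d-1}$ and $D=d+1$. The uniform distribution on $\Sp$ is $\upsilon$. The norms of $L^2(\upsilon)$, of $L^2(\rho_X)$ and of the empirical $L^2$-space are $\|\cdot\|_\upsilon$, $\|\cdot\|_{L^2}$ and $\|\cdot\|_n$. Vectors carry the Euclidean norm. The space $\cP_L$ consists of the polynomials of degree at most $L$, restricted to the input space. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of the problem and on the step size, but not on $n$, $M$, the confidence level $\delta$ or, unless stated, $\rho_X$.

\section{Setup}\label{sec:setup}

\subsection{Two-Layer Neural Networks}

Let $\rho$ be a distribution on $\mathcal X\times[-C_Y,C_Y]$, with marginal $\rho_X$ and regression function $g_\rho(x)=\mathbb E[Y|X=x]$. Unless stated otherwise, $\mathcal X=\Sp$. Given an i.i.d.\ sample $(x_j,y_j)_{j\le n}$, put
\[
\cE(g)=\tfrac12\mathbb E(g(X)-Y)^2,\qquad \hat\cE(g)=\frac1{2n}\sum_{j=1}^n(g(x_j)-y_j)^2 .
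\]
A neuron with parameter $\omega=(w,w_0)\in\R^D$ is the function $\phi_\omega(x)=\sigma(\langle w,x\rangle+w_0)$. We use the parametrization of \cite{NM}, with bias scale one:
\[
g_\theta=\frac1{\sqrt M}\sum_{m=1}^Ma_m\phi_{\omega_m},\qquad \theta=(a,\omega_1,\dots,\omega_M).
\]
All parameters are trained with the same constant step size $\alpha$,
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\alpha\nabla_\theta\hat\cE(g_{\theta_t}).
\end{equation}
There is no projection, penalty or clipping.

\begin{assumption}[Activation Function]\label{ass:act}
The activation $\sigma(t)$ is $\tanh t$, $(1+e^{-t})^{-1}$ or $\log(1+e^t)$. We put $p=\pi/2$ in the first case and $p=\pi$ in the others, so that $\sigma$ is holomorphic in the strip $|\mathrm{Im}\,t|<p$.
\end{assumption}

{\bf Initialization.}
The hidden parameters $\omega_m^0$ are drawn independently from a distribution $\mu_0$, independently of the sample. We consider two choices:
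\begin{itemize}
\item[(U)] $\mu_0$ is uniform on a fixed cube $[-B,B]^D$;
\item[(G)] $\mu_0$ is the standard Gaussian distribution on $\R^D$.
\end{itemize}
In both cases the output weights are any fixed vector with $\|a^0\|\le1$, for example $a^0=0$. In Theorem~\ref{thm:sym} we use instead the \emph{symmetric initialization} of \cite{NS,NM}. There $M$ is even, $\tau>0$ is fixed, and for $m\le M/2$ one draws $\omega_m^0=\omega^0_{m+M/2}$ independently from $\mu_0$ and sets $a_m^0=-a^0_{m+M/2}=\tau$.

\subsection{Neural Tangent Kernel}

The NTK of the symmetric initialization is
\[
\mathsf K_\infty(x,x')=\int\big(\phi_\omega(x)\phi_\omega(x')+\tau^2\langle\nabla_\omega\phi_\omega(x),\nabla_\omega\phi_\omega(x')\rangle\big)\,d\mu_0(\omega).
\]
In \cite{NS,NM}, $\mu_0$ is uniform on $\Sp\times\{0\}$. Let $\cL_\infty$ be the integral operator of $\mathsf K_\infty$ on $L^2(\rho_X)$. The \emph{source condition} with exponent $r>0$ is
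\begin{equation}\label{eq:source}
g_\rho=\cL_\infty^rh,\qquad\|h\|_{L^2}\le R .
\end{equation}
By \cite[Theorem 4.21]{SC}, the unit ball of the reproducing kernel Hilbert space $\cH_\infty$ consists of the functions
\begin{equation}\label{eq:rkhs}
\int\big(h_0(\omega)\phi_\omega+\tau\langle h_1(\omega),\nabla_\omega\phi_\omega\rangle\big)\,d\mu_0(\omega),\qquad\int(h_0^2+|h_1|^2)\,d\mu_0\le1 .
\end{equation}
We need the kernel only to relate our assumptions to those of earlier work.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Main Results}

Let $g_\ell$ be the projection of $g\in L^2(\upsilon)$ onto the spherical harmonics of degree $\ell$. For $u,R>0$ define
\[
\cA(u,R)=\Big\{g\in C(\Sp):\ \sum_{\ell\ge0}e^{2u\ell}\|g_\ell\|_\upsilon^2\le R^2\Big\}.
\]
Every real-analytic function on $\Sp$ lies in one of these classes \cite{Se}.

\begin{assumption}[Analytic Target]\label{ass:target}
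The function $g_\rho$ agrees $\rho_X$-almost everywhere with an element of $\cA(u,R)$. In case {\rm(U)}, the cube satisfies $B\ge1+2\pi/u$.
\end{assumption}

{\bf Relation to the source condition.}
Source classes are analytic classes, also in the misspecified range $r<1/2$.

\begin{proposition}\label{prop:source}
Let $d\ge4$, let Assumption~\ref{ass:act} hold, let $\mathsf K_\infty$ be the kernel of \cite{NM}, and put $v=\arsinh p$.
\begin{enumerate}
\item Assume \eqref{eq:source}. If $r<1/2$, assume also that $\rho_X$ has a $\upsilon$-density bounded below by a fixed positive constant. Then $g_\rho$ has a version in $\cA(\frac v2\min\{r,\frac12\},CR)$.
\item If $\rho_X=\upsilon$, every function in $\cA(3rv,cR)$ satisfies \eqref{eq:source}.
\end{enumerate}
\end{proposition}

{\bf Rates of convergence.}
Put $S=1$ in case (U). In case (G), put $S=\sqrt{\log M}$ and assume $M\le n$. Let
\[
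N_n=(S\log n)^{d-1},\qquad T_n=\lceil n\log(n)/N_n\rceil .
\]

\begin{theorem}\label{thm:main}
Let $d\ge5$ and let Assumptions~\ref{ass:act} and~\ref{ass:target} hold, with arbitrary $\rho_X$. There is $\alpha_0>0$, depending only on $d,\sigma,C_Y,\mu_0$, such that for each $\alpha\in(0,\alpha_0]$ there are constants $C_0,C$ with the following property. If $\delta\in(0,1)$, $n\ge n_0(\delta)$ and
\[
M\ge C_0(\log n)^{d-1},
\]
then with probability at least $1-\delta$ over the sample and the initialization,
\[
\|g_{\theta_{T_n}}-g_\rho\|_{L^2}^2\le C\,\frac{N_n}{n}.
\]
\end{theorem}

In case (U) the bound is $C(\log n)^{d-1}/n$ for every width above the threshold. In case (G), at polylogarithmic width, it is larger by a factor $(\log\log n)^{(d-1)/2}$. In return, the initialization, the step size and the stopping time do not depend on $u$ or $R$.

\begin{corollary}[Approximation by Gradient Descent]\label{cor:pop}
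Under the same assumptions, run \eqref{eq:gd} with $\cE$ in place of $\hat\cE$ for $T=\lceil\exp((M/C_0)^{1/(d-1)})\rceil$ steps. In both cases {\rm(U)} and {\rm(G)}, for all $M\ge M_0(\delta)$, with probability at least $1-\delta$,
\[
\|g_{\theta_T}-g_\rho\|_{L^2}\le\exp(-cM^{1/(d-1)}).
\]
\end{corollary}

\begin{remark}
For $2\le d\le4$, Theorem~\ref{thm:main} holds with $4$ in place of the exponent $d-1$. To see this, regard $\Sp^{d-1}$ as a subset of $\Sp^4$ and extend each $g_\ell$ as a homogeneous harmonic polynomial, which does not increase its norm. The additional weights have no effect on the iteration. The exact order of the width in these dimensions remains open.
\end{remark}

{\bf Lower bounds.}
Let $\mathfrak P$ be the set of distributions with $\rho_X=\upsilon$, $|Y|\le C_Y$ and $g_\rho\in\cA(u,R)$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let Assumption~\ref{ass:act} hold and fix $q\ge1$. There is $c>0$ such that for all large $n$:
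\begin{enumerate}
\item For every estimator $\hat g$ there is $\rho\in\mathfrak P$ for which $\|\hat g-g_\rho\|^2_{L^2}\ge c(\log n)^{d-1}/n$ with probability at least $1/2$.
\item If $M\le c(\log n)^{d-1}$, there is $\rho\in\mathfrak P$ such that $\|g_\theta-g_\rho\|_{L^2}^2\ge n^{-1/2}$ for every $\theta$ with entries in $[-n^q,n^q]$.
\end{enumerate}
\end{theorem}

Both parts follow from standard arguments, and rates of the form in part 1 are classical \cite{GLT}. Together with Theorem~\ref{thm:main} they show that, in the worst case, GD needs only a constant factor more neurons than an oracle that knows $g_\rho$. By Proposition~\ref{prop:source}, the same orders of rate and width hold for each source class \eqref{eq:source}, $r>0$, with uniform inputs.

{\bf The trajectory is short.}
A logarithmic bound on $\|\theta_t-\theta_0\|$ is proved in \cite{NM} for $r\ge1/2$ at polynomial width. In our setting such a bound holds at the minimal width, and for the whole length of the path.

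\begin{theorem}[Length of the Trajectory]\label{thm:path}
On the event of Theorem~\ref{thm:main},
\[
\sum_{t<T_n}\|\theta_{t+1}-\theta_t\|\le C\log n .
\]
\end{theorem}

{\bf Symmetric initialization and other activations.}
Let $\mu_0$ be uniform on a set $\Omega$, in one of two settings:
\begin{itemize}
\item[(i)] $\Omega=\Sp\times\{0\}$, $\mathcal X=\Sp$, $d\ge4$, and Assumption~\ref{ass:act} holds;
\item[(ii)] $\Omega=[-1,1]^D$, $\mathcal X$ is the unit ball of $\R^d$, $d\ge1$, and $\sigma$ is any real-analytic function on $\R$.
\end{itemize}
Setting (i) is the initialization of \cite{NM}. Setting (ii) includes GELU, SiLU and the sine. Put $\kappa^2=\sup_{x\in\mathcal X,\omega\in\Omega}(\phi_\omega(x)^2+\tau^2|\nabla_\omega\phi_\omega(x)|^2)$.

\begin{theorem}\label{thm:sym}
Use the symmetric initialization in setting {\rm(i)} or {\rm(ii)}, with $\alpha\in(0,\kappa^{-2})$ and arbitrary $\rho_X$. Suppose that
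\begin{equation}\label{eq:barron}
g_\rho=\int_\Omega\phi_\omega\,d\chi_0(\omega)+\int_\Omega\langle\nabla_\omega\phi_\omega,d\chi_1(\omega)\rangle
\end{equation}
for a signed measure $\chi_0$ and a vector measure $\chi_1$ of total variation at most $R$. There is an exponent $q=q(d)$ such that for $n\ge n_0(\delta)$ and $M\ge(\log n)^q$, with probability at least $1-\delta$, the $n$-th iterate satisfies
\[
\|g_{\theta_n}-g_\rho\|_{L^2}^2\le(\log n)^q/n .
\]
\end{theorem}

By \eqref{eq:rkhs}, the source condition with $r\ge1/2$ implies \eqref{eq:barron}, with $CR$ in place of $R$. Teacher networks with hidden parameters in $\Omega$ also satisfy \eqref{eq:barron}. We do not claim that the exponent $q$ is sharp.

\subsection{Outline of Proof}

Write $F(\theta)=\hat\cE(g_\theta)$. We encode the residual as a signed measure $\nu$ and record its correlation with a single neuron:
\begin{equation}\label{eq:res}
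\nu=\frac1n\sum_{j=1}^n(g_\theta(x_j)-y_j)\delta_{x_j},\qquad V_\nu(\omega)=\int\phi_\omega\,d\nu .
\end{equation}
Its total variation satisfies $\|\nu\|\le\sqrt{2F(\theta)}$. Differentiation and the convexity of the loss give
\begin{equation}\label{eq:basic}
\|\nabla F(\theta)\|^2=\frac1M\sum_{m}\big(V_\nu(\omega_m)^2+a_m^2|\nabla V_\nu(\omega_m)|^2\big),\qquad
F(\theta)-\hat\cE(g_\rho)\le\int (g_\theta-g_\rho)\,d\nu .
\end{equation}
Moreover $\int g_\theta\,d\nu=\langle\nabla_aF(\theta),a\rangle$, because the network is linear in $a$. This identity is exact, so no Taylor remainder enters.

The main step is the sampling inequality of Proposition~\ref{prop:sampling}. It gives
\begin{equation}\label{eq:key}
\Big|\int g_\rho\,d\nu\Big|\le C\Big(\frac1M\sum_mV_\nu(\omega_m)^2\Big)^{1/2}+\frac{C\|\nu\|}{n},
\end{equation}
simultaneously for all $\nu$ and all hidden weights within distance $O(\log n)$ of the initialization. Proposition~\ref{prop:path} converts \eqref{eq:key} into an excess empirical risk $O(\log(n)/T)$ and a path length $O(\log n)$. The latter keeps the iterates in the region where \eqref{eq:key} holds.

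The difficulty in \eqref{eq:key} is that the number of neurons is only proportional to the number of relevant harmonics. So few random points leave holes, and training may enlarge them. A function $V_\nu$ of effective degree $k$ can hide in the holes, at a cost exponential in $k$. We compensate by using neurons of larger norm, which amplify the harmonics of degree $k$ exponentially. A growth lemma selects, for each $\nu$, a norm at which the gain exceeds the loss.

Several ingredients have precedents. Convexity in the output layer, with hidden weights that move little, is used in \cite{APVZ,BKLW}. The selection of the norm is a variant of Borel's growth lemma \cite[Lemma 2.4]{Ha}. Remez inequalities for analytic functions are studied in \cite{Br,NSV}. Passing to a finite sample through a Vapnik--Chervonenkis (VC) bound is the small-ball method of \cite{KM}.

\appendix

\section{Preliminaries}

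The spherical harmonics of degree $\ell$ form a space of dimension at most $C(1+\ell)^{d-2}$, and $\dim\cP_L$ is of order $L^{d-1}$ on $\Sp$. For a finite signed measure $\nu$ on $\Sp$, let $\nu_\ell$ be its projection onto the harmonics of degree $\ell$. The addition formula gives $\|\nu_\ell\|_\upsilon^2\le C(1+\ell)^{d-2}\|\nu\|^2$. For $v>0$ put
\[
m_\nu(v)=\Big(\sum_{\ell\ge0}e^{-2v\ell}\|\nu_\ell\|_\upsilon^2\Big)^{1/2}.
\]
This function is nonincreasing in $v$, and
\begin{equation}\label{eq:dual}
m_\nu(v)\le C_v\|\nu\|,\qquad \Big|\int g\,d\nu\Big|\le R\,m_\nu(u)\quad\text{for } g\in\cA(u,R).
\end{equation}
Define $V_\nu$ as in \eqref{eq:res}. Under Assumption~\ref{ass:act} it is holomorphic near $\{\omega\in\Cx^D:|\mathrm{Im}\,\omega|\le1\}$, because $\sqrt2<p$, and $V_\nu(\omega)=\sum_\ell\int(\phi_\omega)_\ell\,\nu_\ell\,d\upsilon$.

Let $\mathsf E_v=\{t\in\Cx:|t-1|+|t+1|\le2\cosh v\}$ be the Bernstein ellipse. Its minor semi-axis is $\sinh v$, and it contains all points within $v^2/2$ of $[-1,1]$. We use two classical facts. A polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $e^{vj}$ on $\mathsf E_v$. A function holomorphic and bounded by $1$ on $\mathsf E_v$ has $j$-th Chebyshev coefficient at most $2e^{-vj}$ in modulus. Applied to $t\mapsto\sigma(|w|t+w_0)$ with $\sinh v=1/s$, the second fact gives
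\begin{equation}\label{eq:poly}
\inf_{P\in\cP_L}\|\phi_\omega-P\|_\infty\le Cs^2e^{-L/(2s)}\qquad(\omega\in\R^D,\ |\omega|\le s,\ s\ge1).
\end{equation}

The next lemma says that $V_\nu$ has size about $m_\nu(v)$ near the sphere
\[
\Omega_v=\{(w,0)\in\R^D:\ |w|=p/\sinh v\}.
\]

\begin{lemma}\label{lem:two}
Let $d\ge4$, let Assumption~\ref{ass:act} hold, and let $I\subset(0,\infty)$ be compact. There are $A=A(d)$ and $\Delta_0\in(0,1)$, with $\Delta_0<\min I$, such that for all $v\in I$, $\Delta\in(0,\Delta_0]$ and $\nu$:
\begin{enumerate}
\item[a)] Some $\omega^*\in\Omega_v$ satisfies $|V_\nu(\omega^*)|+|\nabla V_\nu(\omega^*)|\ge\Delta^Am_\nu(v+\Delta)$.
\item[b)] For all $\omega\in\Cx^D$ with $\dist(\omega,\Omega_v)\le\Delta^3$ and all $L\ge0$,
\[
\sum_{\ell\ge L}\|(\phi_\omega)_\ell\|_\upsilon\|\nu_\ell\|_\upsilon\le\Delta^{-A}e^{-\Delta L/2}m_\nu(v-\Delta).
\]
\end{enumerate}
\end{lemma}

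\begin{proof}
Put $s=p/\sinh v$. Constants are absorbed by increasing $A$ by one and decreasing $\Delta_0$.

a) By the Funk--Hecke formula and Lemma~\ref{lem:geg},
\[
\int_\Sp\big(V_\nu(s\zeta,0)^2+\partial_{w_0}V_\nu(s\zeta,0)^2\big)\,d\upsilon(\zeta)\ge c\sum_\ell(1+\ell)^{-2d}e^{-2v\ell}\|\nu_\ell\|_\upsilon^2 .
\]
It remains to note that $(1+\ell)^{-d}\ge c\Delta^de^{-\Delta\ell}$.

b) The function $\sigma(s\,\cdot)$ is holomorphic and bounded by $C/\Delta$ on $\mathsf E_{v-\Delta/4}$, since its singularities are simple poles or logarithmic. For $x\in\Sp$, the point $t(x)=(\sum_iw_ix_i+w_0)/s$ is within $C\Delta^3$ of $[-1,1]$, and hence lies in $\mathsf E_{\Delta/4}$. The $j$-th term of the Chebyshev series of $\sigma(s\,\cdot)$, evaluated at $t(x)$, is therefore at most $C\Delta^{-1}e^{-(v-\Delta/2)j}$. It is a polynomial of degree at most $j$ in $x$, so only $j\ge\ell$ contributes to $(\phi_\omega)_\ell$. Thus
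\begin{equation}\label{eq:decay}
\|(\phi_\omega)_\ell\|_\upsilon\le C\Delta^{-1}e^{-(v-\Delta/2)\ell}.
\end{equation}
By Cauchy--Schwarz, the sum in b) is at most $C\Delta^{-3/2}e^{-\Delta L/2}m_\nu(v-\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Here $\Omega_v=\Sp\times\{0\}$. By \eqref{eq:rkhs}, \eqref{eq:decay} with $\Delta=\Delta_0$, and Cauchy's estimate for $\nabla_\omega\phi_\omega$, every $f\in\cH_\infty$ satisfies $\|f_\ell\|_\upsilon\le Ce^{-v\ell/2}\|f\|_{\cH_\infty}$. This proves part 1 for $r\ge1/2$.

For $r<1/2$, cutting the spectrum of $\cL_\infty$ at $\lambda>0$ gives $f\in\cH_\infty$ with $\|f\|_{\cH_\infty}\le R\lambda^{r-1/2}$ and $\|g_\rho-f\|_\upsilon\le C\|g_\rho-f\|_{L^2}\le CR\lambda^r$. The choice $\lambda=e^{-v\ell}$ yields $\|(g_\rho)_\ell\|_\upsilon\le CRe^{-rv\ell}$, as required.

For part 2, the kernel is rotation invariant and $\langle f,\cL_\infty f\rangle=\int(V_{f\upsilon}^2+\tau^2|\nabla V_{f\upsilon}|^2)\,d\mu_0$. The display in the proof of Lemma~\ref{lem:two}\,a) shows that the eigenvalue on degree $\ell$ is at least $ce^{-3v\ell}$. Hence $\|\cL_\infty^{-r}g\|_\upsilon^2\le C\sum_\ell e^{6rv\ell}\|g_\ell\|_\upsilon^2$.
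\end{proof}

\section{Error Bounds}

\subsection{The Sampling Inequality}

\begin{proposition}\label{prop:sampling}
Let $d\ge4$ and $u>0$, and let Assumption~\ref{ass:act} hold. Suppose that $\mu_0$ has a Lebesgue density bounded below by a positive constant on $\{|\omega|\le1+2\pi/u\}$. There are constants $K_0,C_s$ with the following property. Let $K\ge K_0$, $\Gamma\ge0$ and
\begin{equation}\label{eq:M}
M\ge C_s(K^{d-1}+K^2\Gamma^2).
\end{equation}
With probability at least $1-e^{-K}$ over i.i.d.\ $\omega_m^0\sim\mu_0$, for all $(\omega_m)$ with $\sum_m|\omega_m-\omega_m^0|^2\le\Gamma^2$ and all finite signed measures $\nu$ on $\Sp$,
\[
m_\nu(u)\le C_s\Big(\frac1M\sum_{m=1}^MV_\nu(\omega_m)^2\Big)^{1/2}+e^{-K}\|\nu\| .
\]
\end{proposition}

\begin{proof}
No constant in this proof depends on $K$, $\Gamma$ or $\nu$. Take $A,\Delta_0$ from Lemma~\ref{lem:two} with $I=[u/2,u]$, and $c_D,C_D$ from Lemma~\ref{lem:local}. Put
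\[
\eps=\frac1{4(1+3C_D)},\qquad\beta=\frac1{6D}.
\]
Choose $c_1\in(0,\Delta_0]$ with $4c_1/(1-(1+\eps)^{-\beta})\le u/2$. Then choose $G_0\ge4$ so large that
\begin{equation}\label{eq:G0}
4\Delta^{-A-3}\le e^{\eps G}\qquad\text{whenever } G\ge G_0\text{ and }\Delta\ge c_1G^{-\beta}.
\end{equation}
Fix $\nu$ and write $V=V_\nu$. We may assume that $m_\nu(u)>e^{-K}\|\nu\|$ and, after scaling, that $m_\nu(u)=e^{G_0}$. By \eqref{eq:dual}, the function $H=\log m_\nu$ then maps $I$ into $[G_0,2K]$, if $K_0$ is large. We must bound $M^{-1}\sum_mV(\omega_m)^2$ below by a positive constant.

{\bf Step I: Choosing the norm of the neurons.}
For $G\in[1,2K]$ let
\[
\Delta(G)=c_1\max\{G^{-\beta},(G/2K)^\beta\}.
\]
Set $v_0=u$ and $v_{j+1}=v_j-2\Delta(H(v_j))$. Stop at the first $j$ with $H(v_{j+1})\le(1+\eps)H(v_j)$. Until then, the numbers $H(v_0),\dots,H(v_j)\in[1,2K]$ grow by a factor larger than $1+\eps$ in each step. Summing two geometric series gives
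\[
\sum_{k\le j}2\Delta(H(v_k))\le\frac{4c_1}{1-(1+\eps)^{-\beta}}\le\frac u2 .
\]
By induction the sequence stays in $I$, and it must stop because $H\le2K$ there. At the stopping index put $G=H(v_j)$, $\Delta=\Delta(G)$ and $v=v_j-\Delta\in I$. Then
\begin{equation}\label{eq:level}
m_\nu(v+\Delta)=e^G,\qquad m_\nu(v-\Delta)\le e^{(1+\eps)G}.
\end{equation}
Let $i$ be the integer with $K2^{-i}<G\le2K2^{-i}$, so that $1\le2^i\le2K$. The definition of $\Delta(G)$ gives
\begin{equation}\label{eq:Delta}
\Delta^{3D}\ge c\max\{G^{-1/2},2^{-i/2}\}.
\end{equation}
In particular $\Delta\ge\Delta^3\ge c2^{-i/2}$. Hence there are constants $C_*\ge1$ and $c_*\le1/2$ such that
\begin{equation}\label{eq:Leta}
L_i:=\lceil C_*K2^{-i/2}\rceil\ge\frac{4G}\Delta,\qquad\eta_i:=\frac{c_*2^{i/2}}K\le\frac{c_D\Delta^3}G .
\end{equation}
The numbers $L_i$ and $\eta_i$ depend on $\nu$ only through $i$.

{\bf Step II: A set of useful neurons.}
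Take $\omega^*\in\Omega_v$ from Lemma~\ref{lem:two}\,a). Let $\mathcal V_i=\{V_{P\upsilon}:P\in\cP_{L_i}\}$, and let $U\in\mathcal V_i$ correspond to $P=\sum_{\ell\le L_i}\nu_\ell$. On the complex ball of radius $\Delta^3$ about $\omega^*$, Lemma~\ref{lem:two}\,b) and \eqref{eq:G0}, \eqref{eq:level}, \eqref{eq:Leta} give
\begin{equation}\label{eq:UV}
|U|\le e^{(1+2\eps)G},\qquad|V-U|\le e^{(1+2\eps)G-2G}\le1 .
\end{equation}
By Cauchy's estimate for $V-U$,
\[
|U(\omega^*)|+\Delta^3|\nabla U(\omega^*)|\ge\Delta^{A+3}e^G-2\ge4e^{(1-\eps)G}-2\ge e^{(1-\eps)G}.
\]
Thus Lemma~\ref{lem:local} applies to $y\mapsto e^{-(1-\eps)G}U(\omega^*+\Delta^3y)$, with $k=3\eps G\in[1,G]$. Let $\mathcal Q_\omega(U)$ be the average of $|U|^2$ over the complex ball of radius $\eta_i$ about $\omega$, and define
\[
E=\big\{\omega\in\R^D:\ |\omega-\omega^*|\le\Delta^3/2,\quad U(\omega)^2\ge e^{3G/2},\quad\mathcal Q_\omega(U)\le31^2U(\omega)^2\big\}.
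\]
Since $(1-\eps)G-C_Dk=3G/4$ and $\eta_i\le c_D\Delta^3/k$, the lemma shows that $E$ has Lebesgue measure at least $c_D\Delta^{3D}$. Also $|\omega^*|\le p/\sinh(u/2)\le2\pi/u$. Therefore
\begin{equation}\label{eq:mass}
\mu_0(E)\ge c\Delta^{3D}\ge c\max\{G^{-1/2},2^{-i/2}\}.
\end{equation}

{\bf Step III: Many initial neurons are useful.}
For each $i$ with $1\le2^i\le2K$, let $\mathcal C_i$ be the class of all sets
\[
\{\omega\in\R^D:\ |\omega-z|^2\le t_1,\quad U(\omega)^2\ge t_2,\quad\mathcal Q_\omega(U)\le31^2U(\omega)^2\},
\]
where $(z,t_1,t_2,U)$ ranges over $\R^{D+2}\times\mathcal V_i$. These classes do not depend on $\nu$. For fixed $\omega$, the three conditions are polynomial inequalities of degree at most two in the parameters. A class defined by a fixed Boolean combination of $k$ inequalities, each of degree at most $l$ in $N$ parameters, has VC dimension at most $2N\log_2(12kl)$ \cite[Theorem 8.3]{AB}. So the VC dimension of $\mathcal C_i$ is at most $CL_i^{d-1}\le CK^{d-1}2^{-i}$.

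Let $\hat\mu$ be the empirical measure of the $\omega_m^0$. The expected uniform deviation over a class of VC dimension $N$ is at most $C\sqrt{N/M}$ \cite[Theorem 8.3.23]{Ve}. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-K}$, for all $i$,
\[
\sup_{E'\in\mathcal C_i}|\hat\mu(E')-\mu_0(E')|\le C\sqrt{\frac{K^{d-1}2^{-i}+K}M}\le C\,2^{-i/2}\sqrt{\frac{K^{d-1}}M}.
\]
The last step uses $2^i\le2K$. This is the event of the proposition. On it, \eqref{eq:M} and \eqref{eq:mass} give $\hat\mu(E)\ge\mu_0(E)/2$, provided that $C_s$ is large.

{\bf Step IV: Most of them remain useful.}
Let $\omega\in E$. Since $|U|^2$ is subharmonic, $|U|\le2^D\cdot31\,|U(\omega)|$ on the complex ball of radius $\eta_i/2$ about $\omega$. By Cauchy's estimate there is $c_2\in(0,1)$ such that $|U(\omega')|\ge|U(\omega)|/2$ whenever $|\omega'-\omega|\le c_2\eta_i$. As $\eta_i\le\Delta^3/2$, the bound \eqref{eq:UV} applies at such $\omega'$, and
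\[
|V(\omega')|\ge\tfrac12e^{3G/4}-1\ge\tfrac14e^{3G/4}.
\]
The number of neurons with $|\omega_m-\omega_m^0|>c_2\eta_i$ is at most $\Gamma^2/(c_2\eta_i)^2\le CK^2\Gamma^22^{-i}$. By \eqref{eq:M} and \eqref{eq:mass}, this is at most $M\mu_0(E)/4$ if $C_s$ is large. Consequently
\[
\frac1M\sum_mV(\omega_m)^2\ge\frac{\mu_0(E)}{64}\,e^{3G/2}\ge cG^{-1/2}e^{3G/2}\ge c .\qedhere
\]
\end{proof}

\subsection{The Statistical Error}

\begin{lemma}\label{lem:noise}
Let $N\ge\log n$, and fix at most $e^N$ linear spaces of functions, each of dimension at most $N$. With probability at least $1-1/n$, every $f$ within uniform distance $1/n$ of one of these spaces satisfies
\[
\hat\cE(f)-\hat\cE(g_\rho)\ge\tfrac14\|f-g_\rho\|_n^2-CN/n .
\]
\end{lemma}

\begin{proof}
Put $\epsilon_j=y_j-g_\rho(x_j)$. The left side equals $\frac12\|f-g_\rho\|_n^2-\langle\epsilon,f-g_\rho\rangle_n$. Adjoin $g_\rho$ to each space and condition on the inputs. Take a $1/2$-net of the $\|\cdot\|_n$-unit sphere of each space, with at most $5^{N+1}$ points. Hoeffding's inequality and a union bound give $|\langle\epsilon,h\rangle_n|\le C\sqrt{N/n}\,\|h\|_n$ for all $h$ in all the spaces, with probability at least $1-e^{-N}$. Hence
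\[
|\langle\epsilon,f-g_\rho\rangle_n|\le C\sqrt{N/n}\,\big(\|f-g_\rho\|_n+1/n\big)+2C_Y/n\le\tfrac14\|f-g_\rho\|_n^2+CN/n .\qedhere
\]
\end{proof}

To pass to the population norm we use \cite[Theorem 1]{SST}, for the squared loss with labels $g_\rho(x_j)$. Let $\cG$ be a fixed class with $|f-g_\rho|\le b_\cG$ for all $f\in\cG$. Let $\mathfrak R_n(\cG)$ be the supremum of its empirical Rademacher complexity over all $n$-tuples of inputs. Then, with probability at least $1-1/n$,
\begin{equation}\label{eq:sst}
\|f-g_\rho\|_{L^2}^2\le2\|f-g_\rho\|_n^2+C\Big(\mathfrak R_n(\cG)^2\log^3n+\frac{b_\cG^2\log n}n\Big)\qquad\text{for all }f\in\cG .
\end{equation}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\log(n)/(8u)\rfloor$ and $k=\dim\cP_L$, which is of order $(\log n)^{d-1}$. The ball $\mathcal B$ of radius $Rn^{-1/8}$ in $(\cP_L,\|\cdot\|_\upsilon)$ lies in $\cA(u,R)$. Its elements satisfy $\|g\|_\infty\le\sqrt k\|g\|_\upsilon\le C_Y$ for large $n$. So each $g\in\mathcal B$ is the regression function of some $\rho_g\in\mathfrak P$ with $Y\in\{\pm C_Y\}$.

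1. Let $e_1,\dots,e_k$ be an orthonormal basis of $\cP_L$. For $z\in\{\pm1\}^k$ put $g^z=c_3n^{-1/2}\sum_jz_je_j$, which lies in $\mathcal B$ for large $n$. The Varshamov--Gilbert lemma gives $2^{k/8}$ of these functions with pairwise squared distances at least $c_3^2k/(2n)$. The Kullback--Leibler divergence of $\rho_{g^z}^{\otimes n}$ from $\rho_0^{\otimes n}$ is at most $n\|g^z\|_\upsilon^2/C_Y^2=c_3^2k/C_Y^2$. For small $c_3$, Fano's inequality proves the claim; see \cite[Chapter 2]{Ts}.

2. On the parameter cube, $\theta\mapsto g_\theta$ is $Cn^q$-Lipschitz. The networks are therefore covered by $\exp(CM\log n)$ balls of radius $n^{-1/4}$ in $L^2(\upsilon)$. If every $g\in\mathcal B$ were within $n^{-1/4}$ of a network, the same number of balls of radius $2n^{-1/4}$ would cover $\mathcal B$. Comparing volumes in $\cP_L$ gives $\exp(CM\log n)\ge(Rn^{1/8}/2)^k$. For large $n$ this forces $M\ge c'k$, which is false if $c$ is small.
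\end{proof}

\section{Proof: The trajectory is short}

\subsection{A Deterministic Bound}

\begin{proposition}\label{prop:path}
Let $F\ge0$ be differentiable and let $\theta_{t+1}=\theta_t-\alpha\nabla F(\theta_t)$. Let $\Pi$ be an orthogonal projection, $\bar\theta$ a point, $F_*\in\R$, $Q,\xi\ge0$ and $T\ge1$. Assume that
\begin{enumerate}
\item[a)] $F(\theta_{t+1})\le F(\theta_t)-\frac\alpha2\|\nabla F(\theta_t)\|^2$ for $t<T$;
\item[b)] $\langle\nabla F(\theta_t),\Pi(\theta_t-\bar\theta)\rangle\ge F(\theta_t)-F_*-Q\|\nabla F(\theta_t)\|-\xi$ for $t<T$;
\item[c)] $F(\theta_T)\ge F_*-\xi$.
\end{enumerate}
Let $h\ge1+\log T$ and $Z\ge\|\Pi(\theta_0-\bar\theta)\|^2+2\alpha F(\theta_0)+4\alpha T\xi$. Then $\Lambda_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$ satisfies
\begin{align}
\Lambda_T&\le2Qh+\sqrt{hZ},\label{eq:len}\\
\|\Pi(\theta_T-\bar\theta)\|^2+2\alpha T\big(F(\theta_T)-F_*+\xi\big)&\le Z+2Q\Lambda_T.\label{eq:opt}
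\end{align}
\end{proposition}

\begin{proof}
Put $e_t=F(\theta_t)-F_*+\xi$, $s_t=\alpha\|\nabla F(\theta_t)\|$ and $d_t=\|\Pi(\theta_t-\bar\theta)\|^2$. By a) and c), $e_0\ge\dots\ge e_T\ge0$ and $s_t^2\le2\alpha(e_t-e_{t+1})$. In particular $\sum_{t<T}s_t^2\le2\alpha F(\theta_0)$. By b),
\[
d_{t+1}\le d_t-2\alpha(e_t-2\xi)+2Qs_t+s_t^2 .
\]
Summation gives $d_T+2\alpha\sum_{t<T}e_t\le Z+2Q\Lambda_T$, which implies \eqref{eq:opt}. By Cauchy--Schwarz and summation by parts,
\[
\Lambda_T^2\le h\sum_{t<T}(t+1)s_t^2\le2\alpha h\sum_{t<T}(t+1)(e_t-e_{t+1})\le2\alpha h\sum_{t<T}e_t\le h(Z+2Q\Lambda_T).
\]
Solving this quadratic inequality gives \eqref{eq:len}.
\end{proof}

\subsection{Small Output Weights}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:path}]
Put $K=\log n$, $T=T_n$, $F_*=\hat\cE(g_\rho)$ and $\Gamma=C_1K$. The constant $C_1\ge1$ is chosen in Step IV. Until then no constant $C$ depends on $C_1$, although the threshold $n_0$ may. Since $d-1\ge4$, a large $C_0$ ensures both \eqref{eq:M} and $M\ge\Gamma^4$. Let $\mathcal D$ be the ball $\|\theta-\theta_0\|\le2\Gamma$.

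We work on the event of Proposition~\ref{prop:sampling}, and assume also that
\[
\max_m|\omega_m^0|\le CS,\qquad\frac1M\sum_m|\omega_m^0|^2\le C .
\]
This always holds in case (U). In case (G) it holds with probability at least $1-C/M$.

{\bf Step I: Smoothness.}
On $\mathcal D$ we have $\|a\|\le3\Gamma$ and $M^{-1}\sum_m(a_m^2+|\omega_m|^2)\le C$. The derivatives $\sigma',\sigma''$ are bounded, and the Hessian of $g_\theta(x)$ is block diagonal with one block for each neuron. Hence
\[
|g_\theta(x)|\le C\|a\|,\qquad\|\nabla_\theta g_\theta(x)\|\le C,\qquad\|\nabla^2_\theta g_\theta(x)\|\le C\Gamma/\sqrt M .
\]
It follows that $F(\theta_0)\le C$ and that $\|\nabla^2F\|\le C+C\Gamma^2/\sqrt M\le 2C=:1/\alpha_0$ on $\mathcal D$. So condition a) of Proposition~\ref{prop:path} holds for every step with both endpoints in $\mathcal D$. Moreover $\|\nu\|\le C$ and $\|\nabla F(\theta)\|\le C$ whenever $\theta\in\mathcal D$ and $F(\theta)\le F(\theta_0)$.

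{\bf Step II: The gradient inequality.}
Let $\Pi$ be the projection onto the output weights and let $\bar\theta=0$. Suppose that $\|\theta-\theta_0\|\le\Gamma$ and $F(\theta)\le F(\theta_0)$. By \eqref{eq:basic}, \eqref{eq:dual} and Proposition~\ref{prop:sampling},
\[
\langle\nabla F(\theta),\Pi\theta\rangle=\int g_\theta\,d\nu\ge F(\theta)-F_*-Rm_\nu(u)\ge F(\theta)-F_*-RC_s\|\nabla F(\theta)\|-C/n .
\]
This is condition b), with $Q=RC_s$ and any $\xi\ge C/n$.

{\bf Step III: The noise.}
Let $\theta\in\mathcal D$. At most $4\Gamma^2$ neurons satisfy $|\omega_m-\omega_m^0|>1$. Round their parameters to a grid of mesh $n^{-2}$ in $[-n,n]^D$. By \eqref{eq:poly}, each remaining neuron is within $n^{-2}$ of $\cP_L$, for some $L\le CSK$. These replacements change $g_\theta$ by at most $C\|a\|n^{-2}\le1/n$.

Thus $g_\theta$ is within $1/n$ of the span of $\cP_L$ and at most $4\Gamma^2$ grid neurons. There are at most $\exp(C\Gamma^2K)$ such spaces, of dimension at most $CN_n+4\Gamma^2$. For large $n$ we have $\Gamma^2K\le K^4\le N_n$. By Lemma~\ref{lem:noise}, with probability at least $1-1/n$,
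\begin{equation}\label{eq:low}
F(\theta)-F_*+\xi\ge\tfrac14\|g_\theta-g_\rho\|_n^2\qquad\text{for all }\theta\in\mathcal D,\qquad\xi:=CN_n/n .
\end{equation}
In particular, condition c) holds throughout $\mathcal D$.

{\bf Step IV: Induction.}
Since $T\le n$ and $T\xi\le CK$, the values $h=2K$ and $Z=C_2K$ are admissible for every horizon up to $T$. Here $C_2$ does not depend on $C_1$. Choose $C_1=1+4Q+\sqrt{2C_2}$, so that $2Qh+\sqrt{hZ}\le\Gamma$.

We claim that for each $t\le T$, $\Lambda_t\le\Gamma$ and a) holds for the first $t$ steps. This is trivial for $t=0$. Suppose that it holds for some $t<T$. The next step has length at most $C\alpha\le\Gamma$, so $\theta_{t+1}\in\mathcal D$. By Steps I--III, conditions a)--c) hold with horizon $t+1$. Then \eqref{eq:len} gives $\Lambda_{t+1}\le\Gamma$. This proves the claim and Theorem~\ref{thm:path}. From \eqref{eq:opt} and \eqref{eq:low} we obtain
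\begin{equation}\label{eq:emp}
\|\Pi\theta_T\|^2\le CK,\qquad\|g_{\theta_T}-g_\rho\|_n^2\le CK/T\le CN_n/n .
\end{equation}

{\bf Step V: The population norm.}
Write $\phi_\omega(x)=\psi(\langle\zeta,x\rangle)$ with $\zeta\in\Sp$ and $\psi(t)=\sigma(|w|t+w_0)$. Then
\[
\phi_\omega(x)=\psi(-1)+\int_{-1}^1\psi'(t)\,\mathbf 1\{\langle\zeta,x\rangle\ge t\}\,dt .
\]
Thus $g_{\theta_T}$ is a signed mixture of indicators of half-spaces. Its total weight is at most $CM^{-1/2}\sum_m|a_m|(1+|\omega_m|)\le C\sqrt K$, by \eqref{eq:emp}. Let $\cG$ be the class of all mixtures of at most this weight. Half-spaces have VC dimension at most $d+1$, so $\mathfrak R_n(\cG)\le C\sqrt{K/n}$ and $b_\cG\le C\sqrt K$. Now \eqref{eq:sst} and \eqref{eq:emp} give
\[
\|g_{\theta_T}-g_\rho\|_{L^2}^2\le C(N_n+K^4)/n\le CN_n/n .
\]
The total failure probability is at most $3/n+C/M\le\delta$ for $n\ge n_0(\delta)$.
\end{proof}

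\begin{proof}[Proof of Corollary~\ref{cor:pop}]
Repeat Steps I, II and IV with $K=(M/C_0)^{1/(d-1)}$, $F(\theta)=\cE(g_\theta)$, $F_*=\cE(g_\rho)$, $\nu=(g_\theta-g_\rho)\rho_X$ and $\xi=Ce^{-K}$. Condition c) holds because $F-F_*=\frac12\|g_\theta-g_\rho\|_{L^2}^2$, and $T\xi\le C$. Then \eqref{eq:opt} gives $\|g_{\theta_T}-g_\rho\|_{L^2}^2\le CKe^{-K}$.
\end{proof}

\subsection{Symmetric Initialization}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $K=\log n$ be large and $F_*=\hat\cE(g_\rho)$. For a signed measure $\nu$ on $\mathcal X$ put
\[
W(\nu)=\sup_\Omega\big(|V_\nu|+|\nabla V_\nu|\big)+\|\nu\|/n .
\]
By \eqref{eq:barron}, $|\int g_\rho\,d\nu|\le RW(\nu)$. Every power of $K$ below has an exponent that depends only on $d$. Hence all requirements on $M$ are met by $M\ge K^{q}$ with a suitable $q=q(d)$.

{\bf Step I: A Markov inequality.}
There is $A_1=A_1(d)\ge1$ such that, for all real $\omega$ with $\dist(\omega,\Omega)\le K^{-A_1}$,
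\begin{equation}\label{eq:markov}
|V_\nu(\omega)|+|\nabla V_\nu(\omega)|+\|\nabla^2V_\nu(\omega)\|\le K^{A_1}W(\nu).
\end{equation}
In setting (i), take $v=\arsinh p$ and $\Delta=1/K$. Splitting the series for $m_\nu$ at degree $CK$ gives $m_\nu(v-\Delta)\le Cm_\nu(v+\Delta)+\|\nu\|/n$. By Lemma~\ref{lem:two}, $|V_\nu|\le CK^{2A}W(\nu)$ on the complex $K^{-3}$-neighborhood of $\Omega$. Cauchy's estimates give \eqref{eq:markov}.

In setting (ii), there is a polynomial of degree $k\le CK$ that approximates $\sigma$ and its first two derivatives within $n^{-2}$ on $[-2D,2D]$. So $V_\nu$ is within $Cn^{-2}\|\nu\|$, in the $C^2$-norm on the unit neighborhood of $\Omega$, of a polynomial of degree at most $k$ in $\omega$. By Markov's inequality, a partial derivative increases its maximum on $\Omega$ by a factor of at most $k^2$. Enlarging the cube by the factor $1+k^{-2}$ costs a constant. This proves \eqref{eq:markov}.

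{\bf Step II: The gradient inequality.}
Put $\eta=K^{-A_1}/4$. Apply Chernoff's inequality on an $\eta/2$-net of $\Omega$. With probability at least $1-1/n$, every point of $\Omega$ has at least $c\eta^DM$ initial neurons within distance $\eta$. Let $\Gamma\ge K$ be at most a power of $K$, to be fixed below. Let $\mathcal D$ be the convex set of those $\theta$ with $\|\theta-\theta_0\|\le2\Gamma$ for which each $(a_m,\omega_m)$ is within $\eta$ of its initial value.

Let $\theta\in\mathcal D$ with $F(\theta)\le F(\theta_0)$, and let $\nu$ be its residual. At least $c\eta^DM$ neurons lie within $2\eta$ of a maximizer of $|V_\nu|+|\nabla V_\nu|$ on $\Omega$. At these neurons \eqref{eq:markov} gives $|V_\nu|+|\nabla V_\nu|\ge W(\nu)/2-\|\nu\|/n$. Since $|a_m|\ge\tau/2$, \eqref{eq:basic} implies
\begin{equation}\label{eq:W}
W(\nu)\le Q_0\|\nabla F(\theta)\|+C/n,\qquad Q_0=C\eta^{-D/2}.
\end{equation}
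With $\nu$ held fixed, the function $\theta'\mapsto\int g_{\theta'}\,d\nu$ vanishes at $\theta_0$ and has gradient $\nabla F(\theta)$ at $\theta$. By \eqref{eq:markov}, its Hessian on $\mathcal D$ has norm at most $CK^{A_1}W(\nu)/\sqrt M$. Hence
\[
\Big|\langle\nabla F(\theta),\theta-\theta_0\rangle-\int g_\theta\,d\nu\Big|\le\frac{CK^{A_1}\Gamma^2}{\sqrt M}\,W(\nu)\le W(\nu).
\]
Together with \eqref{eq:basic} and \eqref{eq:W}, this gives condition b) with $\Pi=\mathrm{Id}$, $\bar\theta=\theta_0$, $Q=(R+1)Q_0$ and any $\xi\ge C/n$.

{\bf Step III: Smoothness and noise.}
On $\mathcal D$ we have $\|\nabla_\theta g_\theta\|\le\kappa+C\eta$, so $|g_\theta|\le C\Gamma$ and
\[
\|\nabla^2F\|\le(\kappa+C\eta)^2+C\Gamma/\sqrt M\le1/\alpha .
\]
This gives a) for steps inside $\mathcal D$. Next write $g_\theta=\int_0^1\langle\nabla g_{\theta_0+s(\theta-\theta_0)},\theta-\theta_0\rangle\,ds$, and approximate $\sigma,\sigma'$ within $n^{-2}$ by polynomials of degree $L\le CK$. Then $g_\theta$ is within $C\Gamma n^{-2}\le1/n$ of $\cP_L$, and $\dim\cP_L\le CK^d$. By Lemma~\ref{lem:noise}, \eqref{eq:low} holds on $\mathcal D$ with $\xi=CK^d/n$.

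{\bf Step IV: Induction and conclusion.}
Take $T=n$, $h=2K$, $Z=CK^d$ and $\Gamma=K+2Qh+\sqrt{hZ}$. Suppose that $t<n$, that $\theta_0,\dots,\theta_t\in\mathcal D$ and that $\Lambda_t\le\Gamma$. Then $\Lambda_{t+1}\le\Gamma+C\alpha\le2\Gamma$. By \eqref{eq:markov}, one step moves a single neuron by at most $C\alpha K^{A_1}W(\nu)/\sqrt M$. By \eqref{eq:W}, its displacement up to time $t+1$ is therefore at most
\[
CK^{A_1}(2Q_0\Gamma+C\alpha)/\sqrt M\le\eta .
\]
So $\theta_{t+1}\in\mathcal D$, and \eqref{eq:len} gives $\Lambda_{t+1}\le\Gamma$.

At time $n$, \eqref{eq:opt} and \eqref{eq:low} give $\|g_{\theta_n}-g_\rho\|_n^2\le C(Z+Q\Gamma)/n$. By Step III, the class $\cG=\{g_\theta:\theta\in\mathcal D\}$ satisfies $b_\cG\le C\Gamma$ and $\mathfrak R_n(\cG)\le C\Gamma\sqrt{K^d/n}$. Applying \eqref{eq:sst}, conditionally on the initialization, completes the proof.
\end{proof}

\section{Technical Inequalities}

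\subsection{Stable Lower Bounds for Analytic Functions}

We use the Remez inequality of \cite{BG}. If $P$ is a real polynomial of degree at most $l$ on $\R^D$, $\mathcal B$ is a convex body and $E\subset\mathcal B$ has positive measure, then
\begin{equation}\label{eq:remez}
\sup_{\mathcal B}|P|\le\big(4D|\mathcal B|/|E|\big)^l\sup_E|P| .
\end{equation}

\begin{lemma}\label{lem:local}
There are constants $C_D\ge1$ and $c_D\in(0,1/4]$, depending only on $D$, with the following property. Let $k\ge1$, and let $f$ be holomorphic on the unit ball of $\Cx^D$ and real at real points. Assume $|f|\le e^k$ and $|f(0)|+|\nabla f(0)|\ge1$. Then the points $y\in\R^D$ with $|y|\le1/2$,
\[
|f(y)|\ge e^{-C_Dk}\qquad\text{and}\qquad\sup_{z\in\Cx^D,\ |z|\le c_D/k}|f(y+z)|\le31|f(y)|
\]
form a set of Lebesgue measure at least $c_D$.
\end{lemma}

\begin{proof}
Put $l=\lceil k\rceil$, $\vartheta=1/(512eD)$ and $t_0=(16D)^{-l}\vartheta/(2l)$. Let $\mathcal B$ be the real ball of radius $\vartheta$ about $0$, and let $P$ be the Taylor polynomial of $f$ of degree $l$. Cauchy's estimates give
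\begin{equation}\label{eq:taylor}
|f(z)-P(z)|\le2e^l(2\vartheta)^{l+1}=8l\,16^{-l}\,t_0\le t_0/2\qquad(z\in\Cx^D,\ |z|\le2\vartheta).
\end{equation}

{\bf Step I: Size.}
Bernstein's inequality on the diameters of $\mathcal B$ gives
\[
\sup_{\mathcal B}|P|\ge\max\{|f(0)|,\vartheta|\nabla f(0)|/l\}\ge\vartheta/(2l).
\]
By \eqref{eq:remez}, $|P|\ge t_0$ on at least three quarters of $\mathcal B$.

{\bf Step II: Stability on a line.}
Let $P_1\ne0$ be a real polynomial in one variable, of degree at most $l$, with zeros $z_j$, and let $\eta>0$. Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, for real $t$ with $P_1(t)\neq0$ and complex $|z|\le\eta$ we have
\[
\Big|\frac{P_1(t+z)}{P_1(t)}\Big|\le\exp\Big(\eta\Big|\frac{P_1'(t)}{P_1(t)}\Big|+\frac{\eta^2}2\sum_j\frac1{|t-z_j|^2}\Big).
\]
The function $P_1'(t)/P_1(t)=\sum_j\mathrm{Re}\,(t-z_j)^{-1}$ is $\pi$ times the Hilbert transform of a positive measure of mass at most $l$, namely a sum of Poisson kernels and point masses. By the weak type $(1,1)$ inequality \cite{Lo}, its modulus exceeds $1/\eta$ on a set of measure at most $Cl\eta$.

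The intervals $|t-\mathrm{Re}\,z_j|\le\eta$ have total length at most $2l\eta$. Outside them, $\eta^2\sum_j|t-z_j|^{-2}$ has integral at most $2l\eta$, so it exceeds $1$ on a set of measure at most $2l\eta$. Altogether, $\sup_{|z|\le\eta}|P_1(t+z)|\le e^2|P_1(t)|$ for all real $t$ outside a set of measure $Cl\eta$.

{\bf Step III: Stability in all directions.}
Let $\mathcal B_1$ be the real unit ball. Call a pair $(y,\zeta)\in\mathcal B\times\mathcal B_1$ good if $|P(y+z\zeta)|\le e^2|P(y)|$ for all complex $|z|\le\eta$. Take $\eta=c/l\le\vartheta$, with $c=c(D)$ small. Step II, applied to the lines parallel to $\zeta$, shows that at least $7/8$ of all pairs are good. Hence, for at least three quarters of the $y\in\mathcal B$, the pair is good for at least half of the $\zeta\in\mathcal B_1$.

Fix such a $y$, and expand $P(y+\cdot)=\sum_jH_j$ into homogeneous parts. For good $\zeta$, Cauchy's estimate gives $|H_j(\zeta)|\le e^2|P(y)|\eta^{-j}$. By \eqref{eq:remez}, this bound extends to $\mathcal B_1$ at the cost of a factor $(8D)^j$. For a complex unit vector $\zeta_1+i\zeta_2$, the polynomial $t\mapsto H_j((\zeta_1+t\zeta_2)/2)$ obeys the extended bound on $[-1,1]$. Evaluating it at $t=i$ and using homogeneity costs a further factor $2^j(1+\sqrt2)^j\le5^j$. Therefore
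\[
|P(y+z)|\le e^2|P(y)|\sum_j(40D|z|/\eta)^j\le15|P(y)|\qquad\big(z\in\Cx^D,\ |z|\le\eta/(80D)\big).
\]

At least half of $\mathcal B$ satisfies both this bound and $|P(y)|\ge t_0$. For these $y$, \eqref{eq:taylor} gives $|f(y)|\ge|P(y)|/2\ge t_0/2\ge e^{-C_Dk}$ and $|f(y+z)|\le15.5\,|P(y)|\le31|f(y)|$.
\end{proof}

\subsection{Harmonic Coefficients of the Activations}

For a function $\psi$ on $[-1,1]$, the Funk--Hecke multipliers $\lambda_\ell[\psi]$ are defined by
\[
\int_\Sp\psi(\langle\zeta,x\rangle)Y(x)\,d\upsilon(x)=\lambda_\ell[\psi]\,Y(\zeta)
\]
for all harmonics $Y$ of degree $\ell$. Their exact order for tanh and the logistic function is found in \cite[Theorem 2]{LMX}. We need only a lower bound, but it must be uniform in the scale and cover both parities, so we give a direct proof.

\begin{lemma}\label{lem:geg}
Let $d\ge4$, let Assumption~\ref{ass:act} hold, and let $I\subset(0,\infty)$ be compact. For all $v\in I$, $s=p/\sinh v$ and $\ell\ge0$,
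\[
|\lambda_\ell[\sigma(s\,\cdot)]|+|\lambda_\ell[\sigma'(s\,\cdot)]|\ge c(1+\ell)^{-d}e^{-v\ell}.
\]
\end{lemma}

\begin{proof}
For $\gamma\ge-1/2$, let $P_\ell^\gamma$ be the orthonormal polynomials for $d\mathsf w_\gamma=(1-t^2)^\gamma dt$ on $[-1,1]$, with positive leading coefficients. They are bounded by $C(1+\ell)^{\gamma+1/2}$ on $[-1,1]$ \cite[Theorem 7.32.1]{Sz}. Put $J_\ell^\gamma[\psi]=\int\psi P_\ell^\gamma\,d\mathsf w_\gamma$. With $\gamma_d=(d-3)/2$ we have $\lambda_\ell[\psi]=c_dJ_\ell^{\gamma_d}[\psi]/P^{\gamma_d}_\ell(1)$. Rodrigues' formula and an integration by parts give
\begin{equation}\label{eq:shift}
J_\ell^{\gamma+1}[\psi']=\sqrt{(\ell+1)(\ell+2\gamma+2)}\;J^\gamma_{\ell+1}[\psi].
\end{equation}

Let $\ell$ be odd, $P=P^\gamma_\ell$ and $y>0$. The polynomial $(P(t)-P(iy))/(t-iy)$ has degree below $\ell$, so it is orthogonal to $P$. Using this and parity,
\[
\int\frac{tP(t)}{t^2+y^2}\,d\mathsf w_\gamma=\int\frac{P(t)}{t-iy}\,d\mathsf w_\gamma=\frac1{P(iy)}\int\frac{P(t)^2}{t-iy}\,d\mathsf w_\gamma=\frac{i}{P(iy)}\int\frac{yP(t)^2}{t^2+y^2}\,d\mathsf w_\gamma .
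\]
The zeros of $P$ are real and symmetric, so $P(iy)=i^\ell|P(iy)|$. The sign of the expression above therefore does not depend on $y$. Now consider
\[
\psi_v(t)=\tanh\Big(\frac{\pi t}{2\sinh v}\Big)=\frac{4y_1}\pi\sum_{j\ge1}\frac t{t^2+y_j^2},\qquad y_j=(2j-1)\sinh v .
\]
All terms contribute to $J^\gamma_\ell[\psi_v]$ with the same sign. Keeping the first one and noting that $iy_1\in\mathsf E_v$, we obtain
\begin{equation}\label{eq:odd}
|J_\ell^\gamma[\psi_v]|\ge c/|P(iy_1)|\ge c(1+\ell)^{-\gamma-1/2}e^{-v\ell}\qquad(\ell\text{ odd}).
\end{equation}

For tanh and the logistic function, $\sigma(s\,\cdot)$ equals $\psi_v$ or $(1+\psi_v)/2$. Odd $\ell$ are covered by \eqref{eq:odd} with $\gamma=\gamma_d$. For even $\ell$ we bound $\lambda_\ell[\sigma'(s\,\cdot)]$, using \eqref{eq:shift} and \eqref{eq:odd} with $\gamma=\gamma_d-1\ge-1/2$.

For softplus, $\sigma'(s\,\cdot)=(1+\psi_v)/2$ covers odd $\ell$. For even $\ell\ge2$, \eqref{eq:shift} gives $|J^{\gamma_d}_\ell[\sigma(s\,\cdot)]|\ge c\ell^{-1}|J^{\gamma_d+1}_{\ell-1}[\psi_v]|$. For $\ell=0$ we use $\sigma>0$. In every case the total power of $1+\ell$ lost is at most $2\gamma_d+3=d$.
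\end{proof}

\end{document}
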